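\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\norms}[1]{\Vert#1\Vert}
\newcommand{\iprod}[1]{\langle #1\rangle}

\title{A Short Majorization Proof for the Hybrid Variance-Reduced\\ Proximal Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Liu, Nguyen, and Tran-Dinh \cite{Liu2020} that the proximal gradient method with the momentum-SARAH (STORM) estimator has oracle complexity $\mathcal{O}(\varepsilon^{-3})$ on stochastic composite nonconvex problems.
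We keep their assumptions, parameter range, and constants.
The estimation error is, up to sign, a subgradient of the \textit{exact} proximal model at the next iterate, and the same model bounds the usual Lyapunov function.
One textbook estimate for strongly convex functions then replaces the separate analysis of the stochastic proximal step, and the variance recursion is never unrolled.
\end{abstract}

\section{Problem Statement and Assumptions}\label{sec:intro}
The problem of interest is
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\Big\{F(x):=f(x)+\psi(x)\Big\},\qquad f(x):=\E_{\xi}[f_{\xi}(x)],
\end{equation}
where each $f_\xi$ is differentiable and may be nonconvex.
As is implicit in \cite{Liu2020}, $f$ is finite and differentiable at the points of $\dom{\psi}$, with $\nabla f(x)=\E_\xi[\nabla f_\xi(x)]$.
Thus $\dom{F}=\dom{\psi}$.
We work under the hypotheses of \cite{Liu2020}.

\begin{assumption}\label{as:A1}
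There are constants $L>0$ and $\sigma\geq0$ for which the following hold.
\begin{itemize}
\item[(a)] (\textbf{Convexity}) The function $\psi:\R^p\to\R\cup\{+\infty\}$ is proper, closed, and convex.
\item[(b)] (\textbf{Lower bound}) $F^\star:=\inf_xF(x)>-\infty$.
\item[(c)] (\textbf{Average smoothness}) $\E_\xi\norms{\nabla f_\xi(x)-\nabla f_\xi(y)}^2\leq L^2\norms{x-y}^2$ for $x,y\in\dom{F}$.
\item[(d)] (\textbf{Bounded variance}) $\E_\xi\norms{\nabla f_\xi(x)-\nabla f(x)}^2\leq\sigma^2$ for $x\in\dom{F}$.
\end{itemize}
\end{assumption}

By (c) and Jensen's inequality, $\nabla f$ is $L$-Lipschitz on the convex set $\dom{F}$, so
\begin{equation}\label{eq:smooth}
f(y)\leq f(x)+\iprod{\nabla f(x),y-x}+\tfrac{L}{2}\norms{y-x}^2,\qquad x,y\in\dom{F}.
\end{equation}

\section{The Hybrid Variance-Reduced Proximal Gradient Algorithm}\label{sec:alg}
We recall the method and its guarantee, discuss the earlier proofs, and then give ours.

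\subsection{Main result: The algorithm and its rate}
Algorithm~\ref{alg:A1} is the method of \cite{Liu2020}.
Its estimator is due to Cutkosky and Orabona \cite{Cutkosky2019} and is closely related to the hybrid SARAH estimator of \cite{TranDinh2019}.

\begin{algorithm}[ht!]
\caption{(\textbf{Hybrid Variance-Reduced Proximal Gradient Algorithm} \cite{Liu2020})}\label{alg:A1}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\dom{F}$, a step-size $\eta$, a weight $\beta$, and integers $\tilde b\geq1$ and $T\geq0$.
\State Let $v_0$ be the average of $\tilde b$ independent stochastic gradients at $x_0$.
\State Set $x_1:=\prox_{\eta\psi}(x_0-\eta v_0)$.
\For{$t:=1,\dots,T$}
\State Draw a fresh independent sample $\xi_t$.
\State Set $v_t:=\nabla f_{\xi_t}(x_t)+(1-\beta)[v_{t-1}-\nabla f_{\xi_t}(x_{t-1})]$ and $x_{t+1}:=\prox_{\eta\psi}(x_t-\eta v_t)$.
\EndFor
\State Return $\overline{x}_T$, drawn uniformly from $x_0,\dots,x_T$.
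\end{algorithmic}
\end{algorithm}

Here $\prox_{\eta\psi}(u)$ is the minimizer of $\psi+\frac{1}{2\eta}\norms{\cdot-u}^2$, so all iterates lie in $\dom{F}$.
A mini-batch average is also unbiased and satisfies (c) and (d).
Hence $\xi_t$ may be a mini-batch, except in the oracle count, which refers to single samples.
Stationarity is measured by the gradient mapping
\begin{equation*}
G_\eta(x):=\tfrac1\eta\big(x-\prox_{\eta\psi}(x-\eta\nabla f(x))\big).
\end{equation*}

\begin{theorem}[{\cite[Theorem 2.1]{Liu2020}}]\label{thm:main}
Let Assumption~\ref{as:A1} hold, and let $\eta>0$ and $\beta\in(0,1]$ satisfy
\begin{equation}\label{eq:cond}
L+\frac{2L^2\eta}{\beta}\leq\frac1\eta.
\end{equation}
Then the iterates of Algorithm~\ref{alg:A1} obey
\begin{equation}\label{eq:main}
\frac{1}{T+1}\sum_{t=0}^T\E\norms{G_\eta(x_t)}^2\leq\frac{2[F(x_0)-F^\star]}{\eta(T+1)}+\frac{\E\norms{v_0-\nabla f(x_0)}^2}{\beta(T+1)}+2\beta\sigma^2.
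\end{equation}
For $\eta:=\frac{1}{2L(T+1)^{1/3}}$, $\beta:=\frac{1}{(T+1)^{2/3}}$, and $\tilde b:=\big\lceil\frac{(T+1)^{1/3}}{2}\big\rceil$, this gives
\begin{equation}\label{eq:rate}
\E\norms{G_\eta(\overline{x}_T)}^2\leq\frac{\Delta_0}{(T+1)^{2/3}},\qquad\Delta_0:=4L[F(x_0)-F^\star]+4\sigma^2.
\end{equation}
Hence, for every $\varepsilon>0$, at most $\big\lceil\frac{\Delta_0^{1/2}}{2\varepsilon}+\frac{2\Delta_0^{3/2}}{\varepsilon^3}\big\rceil$ stochastic gradient evaluations are needed to ensure $\E\norms{G_\eta(\overline{x}_T)}^2\leq\varepsilon^2$.
\end{theorem}

For $\beta<1$, condition \eqref{eq:cond} is equivalent to the hypothesis of \cite{Liu2020}, namely $\eta<\frac1{2L}$ and $\beta\geq\frac{2L^2\eta^2}{1-L\eta}$.
We also allow $\beta=1$, the value prescribed when $T=0$.
The order $\varepsilon^{-3}$ is that of the lower bound in \cite{Arjevani2023}.

The proof in \cite{Liu2020} has two main computations.
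The first unrolls the variance recursion by induction and rearranges a double sum of geometric weights.
The second \cite[Lemma 2.2]{Liu2020} combines the optimality inequalities of two different proximal subproblems and regroups their cross terms for Young's inequality.

The first computation is known to be avoidable, and a Lyapunov proof is already suggested in \cite{Liu2020}.
For $\psi=0$, short proofs of this kind are given for PAGE in \cite{Li2021} and for STORM in \cite[Appendix A]{Jiang2026}.
We use their Lyapunov function.
Their descent step relies on $x_{t+1}-x_t=-\eta v_t$, which fails for general $\psi$.
The Lyapunov analysis of Xu and Xu \cite{Xu2020} does allow $\psi\neq0$, but it passes through a second, stochastic gradient mapping and loses constant factors in converting between the two.
The shortest earlier route to \eqref{eq:main} that we know therefore combines the Lyapunov function with \cite[Lemma 2.2]{Liu2020}.
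The proof below dispenses with that second computation as well.

\subsection{Convergence Analysis}
Let $\E_t$ denote expectation conditional on the initial batch and on $\xi_1,\dots,\xi_t$.
These determine $x_t$, $v_t$, and $x_{t+1}$.
For the analysis only, we define $v_{T+1}$ by running one more iteration.
Put
\begin{gather*}
e_t:=v_t-\nabla f(x_t),\qquad V_t:=F(x_t)+\tfrac{\eta}{2\beta}\norms{e_t}^2,\\
Q_t(y):=f(x_t)+\iprod{\nabla f(x_t),y-x_t}+\tfrac{1}{2\eta}\norms{y-x_t}^2+\psi(y).
\end{gather*}
The function $Q_t$ is the classical proximal gradient model \cite{Nesterov2013}, a standard surrogate in majorization-minimization \cite{Mairal2013}.
Its minimum value is the forward--backward envelope, for which the right half of \eqref{eq:sandwich} below is well known \cite{Stella2017}.
Our only lemma is a textbook fact: strong convexity implies the Polyak--{\L}ojasiewicz inequality and quadratic growth.

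\begin{lemma}\label{lm:sc}
Let $Q$ be proper and $\frac1\eta$-strongly convex, with minimizer $z^\star$.
If $s\in\partial Q(z)$ and $x\in\R^p$, then
\begin{equation*}
Q(z)-\tfrac\eta2\norms{s}^2\;\leq\;\min Q\;\leq\;Q(x)-\tfrac1{2\eta}\norms{x-z^\star}^2.
\end{equation*}
\end{lemma}

\begin{proof}
For every $y$ we have $Q(y)\geq Q(z)+\iprod{s,y-z}+\frac1{2\eta}\norms{y-z}^2\geq Q(z)-\frac\eta2\norms{s}^2$, which is the left bound.
The first of these inequalities with $(z,s,y)=(z^\star,0,x)$ is the right bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By the definition of the proximal operator, $x_t-\eta G_\eta(x_t)$ minimizes $Q_t$, and $x_{t+1}$ minimizes $Q_t+\iprod{e_t,\cdot}$.
The latter means that $-e_t\in\partial Q_t(x_{t+1})$.
Since $Q_t(x_t)=F(x_t)$, Lemma~\ref{lm:sc} reads
\begin{equation}\label{eq:sandwich}
Q_t(x_{t+1})-\tfrac\eta2\norms{e_t}^2\;\leq\;\min Q_t\;\leq\;F(x_t)-\tfrac\eta2\norms{G_\eta(x_t)}^2.
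\end{equation}

Next we split the new error as in \cite{Cutkosky2019}.
With $\xi:=\xi_{t+1}$, the update of the estimator gives $e_{t+1}=(1-\beta)e_t+(Z-\E_tZ)$, where
\begin{equation*}
Z:=(1-\beta)\big[\nabla f_\xi(x_{t+1})-\nabla f_\xi(x_t)\big]+\beta\big[\nabla f_\xi(x_{t+1})-\nabla f(x_{t+1})\big].
\end{equation*}
The variance of $Z$ is at most its second moment, so (c) and (d) yield
\begin{equation}\label{eq:var}
\E_t\norms{e_{t+1}}^2\leq(1-\beta)^2\norms{e_t}^2+\E_t\norms{Z}^2\leq(1-\beta)\norms{e_t}^2+2L^2\norms{x_{t+1}-x_t}^2+2\beta^2\sigma^2.
\end{equation}

By \eqref{eq:smooth} and \eqref{eq:cond}, the model $Q_t$ majorizes $F+\frac{L^2\eta}{\beta}\norms{\cdot-x_t}^2$.
Therefore
\begin{align*}
\E_tV_{t+1}
&\overset{\eqref{eq:var}}{\leq}Q_t(x_{t+1})-\tfrac\eta2\norms{e_t}^2+\tfrac{\eta}{2\beta}\norms{e_t}^2+\eta\beta\sigma^2\\
&\overset{\eqref{eq:sandwich}}{\leq}V_t-\tfrac\eta2\norms{G_\eta(x_t)}^2+\eta\beta\sigma^2.
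\end{align*}
As $V_t\geq F^\star$ and $\E V_0<\infty$, every $\E V_t$ is finite.
Taking expectations, summing over $t=0,\dots,T$, and using $V_{T+1}\geq F^\star$ proves \eqref{eq:main}.

It remains to substitute the parameters.
The stated choice has $L\eta\leq\frac12$ and $2L^2\eta^2/\beta=\frac12$, so \eqref{eq:cond} holds.
Since $\E\norms{e_0}^2\leq\sigma^2/\tilde b$, the three terms on the right of \eqref{eq:main} are at most $(T+1)^{-2/3}$ times $4L[F(x_0)-F^\star]$, $2\sigma^2$, and $2\sigma^2$, respectively.
This proves \eqref{eq:rate}.

Finally, let $r:=\Delta_0^{1/2}/\varepsilon$.
If $r=0$, then $x_0$ is stationary by \eqref{eq:rate} and no evaluation is needed.
Otherwise take $T+1:=\lceil r^3\rceil$, so that the bound in \eqref{eq:rate} is at most $\varepsilon^2$.
The integer $8\lceil r/2\rceil^3$ is at least $r^3$, hence at least $T+1$, and so $\tilde b\leq\lceil r/2\rceil$.
The number of evaluations is $\tilde b+2T\leq\lceil r/2+2T\rceil\leq\lceil r/2+2r^3\rceil$.
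\end{proof}

\section{Concluding Remarks and Extensions}\label{sec:conc}
The recursion \eqref{eq:var}, the function $V_t$, and Lemma~\ref{lm:sc} are all known.
The contribution of this note is to connect them through the inclusion $-e_t\in\partial Q_t(x_{t+1})$.
Like \cite[Lemma 2.2]{Liu2020}, which it implies together with \eqref{eq:smooth}, estimate \eqref{eq:sandwich} rests on strong convexity.
Applying strong convexity to the single function $Q_t$ leaves no values of $\psi$ to cancel and no cross terms to regroup.
For $\psi=0$, both halves of \eqref{eq:sandwich} are equalities, and they amount to the polarization identity used in \cite{Li2021,Jiang2026}.
The composite case thus takes the same steps as the smooth one.
The proof also explains \eqref{eq:cond}: the curvature $1/\eta$ of the model must cover $L$ for the function $f$ and $2L^2\eta/\beta$ for the noise caused by moving.

Three extensions, none of which is needed above, can be read off the argument.
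\begin{itemize}
\item \textit{A stronger stationarity measure.}
Using only the left half of \eqref{eq:sandwich} proves \eqref{eq:main} with $\frac2\eta[F(x_t)-\min Q_t]$ in place of $\norms{G_\eta(x_t)}^2$.
This is the quantity in the proximal Polyak--{\L}ojasiewicz condition of \cite{Karimi2016}.
It dominates $\norms{G_\eta(x_t)}^2$ by the right half of \eqref{eq:sandwich}.

\item \textit{Mirror steps.}
As in \cite{Xu2020}, replace $\frac12\norms{y-x_t}^2$ by the Bregman distance of a differentiable function that is $1$-strongly convex in the Euclidean norm.
Make this change in $Q_t$ and in the subproblems that define $x_{t+1}$ and $G_\eta(x_t)$.
Then $Q_t$ can only increase, remains $\frac1\eta$-strongly convex, and still equals $F(x_t)$ at $x_t$.
The proof and the constants are unchanged.

\item \textit{Smaller constants.}
The Cauchy--Schwarz inequality gives the sharper bound
\begin{equation*}
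\E_t\norms{Z}^2\leq(2-\beta)\big[(1-\beta)L^2\norms{x_{t+1}-x_t}^2+\beta^2\sigma^2\big].
\end{equation*}
Keep the factor $(1-\beta)^2=1-\beta(2-\beta)$ in \eqref{eq:var}, and give $\norms{e_t}^2$ the weight $\frac{\eta}{2\beta(2-\beta)}$ in $V_t$.
The same chain then proves \eqref{eq:main} with $\beta\sigma^2$ in place of $2\beta\sigma^2$, under the weaker condition $L+(1-\beta)L^2\eta/\beta\leq1/\eta$.
\end{itemize}

\end{document}
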